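# The Sharp Weak Convexity Threshold for Derandomized Online-to-Non-convex Conversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji & Yuan (2026) derandomized online-to-non-convex conversion for $\rho$-weakly convex functions. Their method finds a Goldstein $(\delta,\epsilon)$-stationary point at the randomized rate $\mathcal O(\delta^{-1}\epsilon^{-3})$ provided that $\rho=\mathcal O(\delta^{-1}\epsilon^{-1})$. We prove that no deterministic algorithm can enlarge this range by more than a constant factor, even if each query returns the exact function value and an exact subgradient. Let $G$ be the Lipschitz constant and $\Delta$ the initial gap, and put $N_0=\Delta G^2/(\delta\epsilon^3)$ and $\kappa=\rho\delta\epsilon/G^2$. In the standard regime $\epsilon\lesssim\min\{G,\Delta/\delta,\delta G^2/\Delta\}$ with $\rho\ge\epsilon/\delta$, the dimension-free deterministic complexity is $\Theta(N_0)$ for bounded $\kappa$. For large $\kappa$ it lies between $\Omega(N_0\log\kappa/\log\log\kappa)$ and $\mathcal O(N_0\log\kappa)$. The main ingredient is an adversary that resists many one-dimensional searches at once, although every query constrains all of them.

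## 1 Introduction

Consider minimizing a $G$-Lipschitz function $R:\mathbb R^d\to\mathbb R$ with $R(0)-\inf R\le\Delta$. Without smoothness or convexity, the usual goal is a Goldstein $(\delta,\epsilon)$-stationary point (Zhang et al., 2020). The online-to-non-convex conversion (O2NC) of Cutkosky et al. (2023) finds one with $\mathcal O(N_0)$ randomized queries, where
$$N_0:=\frac{\Delta G^2}{\delta\epsilon^3}.$$
Deterministic algorithms have no dimension-free guarantee on this class (Jordan et al., 2023; Tian & So, 2024).

Ji & Yuan (2026) showed that weak convexity can replace randomness. Their algorithm, D-O2NC, keeps the rate $\mathcal O(N_0)$ on $\rho$-weakly convex functions while the ratio
$$\kappa:=\frac{\rho\delta\epsilon}{G^2}$$
stays bounded. D-O2NC stores one momentum vector and never evaluates $R$. An algorithm that uses function values and keeps every past subgradient might tolerate a much larger modulus. We therefore ask:

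> *How large can $\rho$ be before every deterministic algorithm falls behind the rate of O2NC?*

We show that this happens exactly where the guarantee of D-O2NC ends.

### 1.1 Overview of our results

Our results concern dimension-free complexity, in the parameter regime of Assumption 2 below.

**A lower bound starting at the threshold (Section 3.1).** Every deterministic algorithm needs $\Omega(N_0)$ queries already at $\rho=\epsilon/\delta$. It needs $\Omega(N_0\log\kappa/\log\log\kappa)$ queries once $\kappa$ exceeds a universal constant. No power or logarithm of $G/\epsilon$ is lost inside $\kappa$, which is what allows us to locate the threshold.

**A nearly matching upper bound (Section 3.3).** O2NC with a short bisection at each step uses $\mathcal O(N_0\log(2+\kappa))$ queries. Hence the rate $\mathcal O(N_0)$ is attainable deterministically if and only if $\kappa=\mathcal O(1)$. Beyond the threshold, our two bounds differ by a factor of $\log\log\kappa$.

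### 1.2 Related work

**Deterministic algorithms.** Davis et al. (2022) used bisection for weakly convex functions inside a randomized method. Kornowski & Shamir (2022) and Jordan et al. (2023) used it to obtain deterministic rates that are logarithmic in a smoothness parameter. Kong & Lewis (2025) gave deterministic bounds in terms of a nonconvexity modulus. Our upper bound is a direct combination of bisection with O2NC.

**Lower bounds.** The impossibility results of Jordan et al. (2023) and Tian & So (2024) were strengthened to exponential bounds by Kornowski (2026b) and Ding & Yuan (2026). These results place no bound on the weak convexity modulus. Kornowski (2026a) proved an $\Omega(N_0)$ bound for zero-respecting algorithms with an exact oracle on Lipschitz functions. Li & Pan (2026) determined the complexity of Moreau envelope stationarity for weakly convex functions. That criterion is more demanding, so its lower bounds do not transfer to Goldstein stationarity.

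**Ideas we borrow.** Our hard function combines the maximum of fresh coordinates of Nemirovski & Yudin (1983) with a chain in the style of Carmon et al. (2020). As in Kornowski (2026a), it has about $\Delta/(\delta\epsilon)$ stages. Reporting a misleading slope while hiding the descent direction follows Jordan et al. (2023). The new parts are the game of Section 3.2 and its embedding into a weakly convex function.

## 2 Preliminaries

### 2.1 Notation and assumptions

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $|S|$ for the cardinality or Lebesgue measure of a set. The projection onto the centered ball of radius $D$ is $\operatorname{clip}_D$. A function $R$ is $\rho$-weakly convex if $R+\frac\rho2\|\cdot\|^2$ is convex. Its Clarke subgradients then satisfy
$$R(w')-R(w)\le\langle g,w'-w\rangle+\tfrac\rho2\|w'-w\|^2,\qquad g\in\partial R(w').\tag{1}$$

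**Assumption 1.** *The function $R$ is $G$-Lipschitz and $\rho$-weakly convex, and $R(0)-\inf R\le\Delta$. A query at $w$ returns $R(w)$ and $g(w)$, where $g$ is a fixed but arbitrary selection of $\partial R$.*

**Assumption 2.** *For a sufficiently small universal constant $c_0>0$,*
$$\epsilon\le c_0\min\{G,\ \Delta/\delta,\ \delta G^2/\Delta\}\qquad\text{and}\qquad\rho\ge\epsilon/\delta.$$

The condition on $\epsilon$ is that of Kornowski (2026a, Theorem 3.1). It corresponds to the range $\epsilon=\mathcal O(\delta)$ in Ji & Yuan (2026, Remark 2).

### 2.2 Stationarity and deterministic complexity

**Definition 1.** *Let $\partial_\delta R(w)$ be the convex hull of the subgradients at all points within distance $\delta$ of $w$. The point $w$ is $(\delta,\epsilon)$-stationary if $\operatorname{dist}(0,\partial_\delta R(w))\le\epsilon$.*

We call an algorithm *deterministic* if each query is a function of the previous answers. Its output $\hat w$ may be randomized, as it is in D-O2NC. Let $Q$ be the least $N$ such that, in every dimension, some deterministic $N$-query algorithm guarantees
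$$\mathbb E\operatorname{dist}(0,\partial_\delta R(\hat w))\le\epsilon$$
under Assumption 1.

## 3 The threshold for derandomization

### 3.1 Lower bound

Let $m(\kappa)$ be the largest positive integer $m$ with $(2m)^{4m}\le\kappa$, and let $m(\kappa)=1$ if there is none. For large $\kappa$ we have $m(\kappa)=\Theta(\log\kappa/\log\log\kappa)$. Our main theorem is proved in Appendix B.

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Suppose that Assumption 2 holds and $d\ge m(\kappa)N_0$. For every deterministic algorithm making at most $c\,m(\kappa)N_0$ queries, there is an instance on $\mathbb R^d$ satisfying Assumption 1 for which*
$$\Pr\big[\operatorname{dist}(0,\partial_\delta R(\hat w))\ge3\epsilon\big]\ge\tfrac12.$$
*In particular, $Q>c\,m(\kappa)N_0$.*

**Remark 1.** After adding a constant to $R$, a noiseless oracle is a special case of the stochastic oracle of Ji & Yuan (2026). The theorem therefore covers all methods whose queries are random only through the samples, including methods that observe loss values. It imposes no span or memory restriction.

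### 3.2 Resisting many searches at once

The hard function is a maximum of smooth pieces. Each piece has slope $G/2$ in a private direction. Its rapid oscillation is confined to directions shared by all pieces, along which the slope is only $\mathcal O(\epsilon)$. This small slope is what keeps $\rho$ near the threshold.

Sharing creates a difficulty. An algorithm can make many pieces nearly tie, and one function value then bounds all of them from above. It could hope to run many bisections for the price of one. The following game isolates this issue.

**Definition 2** (Profile game). *There are finitely many profiles, indexed by $i$, and $n$ rounds. In round $t$:*

1. *The searcher names a location $z_t\in\mathbb R$.*
2. *The responder announces a value $v_{t,i}\in[-\frac12,0]$ and a slope $\sigma_{t,i}$ for every profile.*
3. *The searcher names a winner $i_t$.*

*At the end the responder supplies functions $\psi_i:\mathbb R\to[-\frac12,0]$ with $|\psi_i'|\le1$ such that, for all $t$ and $i$,*
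$$\psi_i(z_t)\le v_{t,i},\qquad \psi_{i_t}(z_t)=v_{t,i_t},\qquad\psi_{i_t}'(z_t)=\sigma_{t,i_t}.\tag{2}$$
*The strategy has curvature $H$ if every $\psi_i'$ is $H$-Lipschitz. A profile is exposed if it wins some round with a slope different from $1$.*

**Lemma 1.** *For all positive integers $n$ and $m$, the responder has a strategy with curvature $H=8n(4m^3)^m$ under which at most $2n/m$ profiles are exposed.*

The proof is in Appendix A.

**Remark 2.** It is essential that $H/n$ depends only on $m$. Our embedding can afford about $G^2/\epsilon^2$ exposed profiles per stage, and it produces the modulus $(1+H)\epsilon/\delta$. With $n\asymp mG^2/\epsilon^2$, this modulus is $G^2/(\delta\epsilon)$ times a function of $m$ alone.

### 3.3 Upper bound

**Algorithm 1** (O2NC with bisection). Set
$$T=\lceil16G^2/\epsilon^2\rceil,\qquad D=\delta/T,\qquad\eta=D/(G\sqrt T),\qquad J=\lceil\log_2(1+\kappa)\rceil.$$
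Start from $w=0$ and repeat the following epoch.

1. Record $w^\circ=w$ and set $s_1=0$.
2. For $t=1,\dots,T$:
   - Bisect the oriented segment from $w$ to $w+s_t$ a total of $J$ times. Each time keep a half on which the increment of $R$ is largest.
   - Let $g_t$ be the subgradient returned at the far endpoint of the remaining segment.
   - Set $w\leftarrow w+s_t$ and $s_{t+1}=\operatorname{clip}_D(s_t-\eta g_t)$.
3. If $\|T^{-1}\sum_tg_t\|\le\epsilon$, output $w^\circ$.

**Theorem 2.** *Under Assumptions 1 and 2, Algorithm 1 outputs a $(\delta,\epsilon)$-stationary point after $\mathcal O(N_0\log(2+\kappa))$ queries.*

The proof is in Appendix C. Since $m(\kappa)\ge1$ and $m(\kappa)\to\infty$ as $\kappa\to\infty$, the two theorems give the threshold.

**Corollary 1.** *Over any family of parameters satisfying Assumption 2,*
$$Q=\Theta\!\left(\frac{\Delta G^2}{\delta\epsilon^3}\right)\qquad\text{if and only if}\qquad\rho=\mathcal O\!\left(\frac{G^2}{\delta\epsilon}\right).$$

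For example, take $G=\Delta=1$ and $\delta=\epsilon/c_0$. The deterministic complexity is $\Theta(\epsilon^{-4})$ throughout $1\le\rho\le\epsilon^{-2}$. It is $\omega(\epsilon^{-4})$ whenever $\rho\epsilon^2\to\infty$, however slowly.

### 3.4 Comparison with prior results

| Result | Algorithms | Functions | Queries |
|---|---|---|---|
| Cutkosky et al. (2023) | randomized | Lipschitz | $\mathcal O(N_0)$ |
| Kornowski (2026a) | zero-respecting | Lipschitz | $\Omega(N_0)$ |
| Kornowski & Shamir (2022) | deterministic | $\rho$-smooth | $\mathcal O(N_0\log(\rho\delta/\epsilon))$ |
| Ji & Yuan (2026) | deterministic, no values | $\rho$-weakly convex | $\mathcal O(N_0(1+\kappa))$ |
| Theorem 1 | deterministic | $\rho$-weakly convex | $\Omega(N_0\,m(\kappa))$ |
| Theorem 2 | deterministic | $\rho$-weakly convex | $\mathcal O(N_0\log(2+\kappa))$ |

The entry for Ji & Yuan follows from their Theorem 1 with, in their notation, $T\asymp G^2/\epsilon^2$, $\gamma=\rho$, $D\asymp\min\{\delta/T,\epsilon/\rho\}$ and $\eta=D/(G\sqrt T)$. Their claim of optimality rests on a lower bound for noisy gradients. Theorem 1 shows that, for bounded $\kappa$, D-O2NC remains optimal among deterministic methods when the noise is removed and function values are supplied.

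## 4 Conclusion

Under Assumption 2, the tolerance $\rho=\mathcal O(G^2/(\delta\epsilon))$ of D-O2NC is the largest that any deterministic method can have at the dimension-free rate $\mathcal O(N_0)$. We have not closed the $\log\log\kappa$ gap beyond the threshold. Our lower bound also assumes that the oracle returns one subgradient rather than the whole subdifferential.

## References

- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- D. Davis, D. Drusvyatskiy, Y. T. Lee, S. Padmanabhan, G. Ye. A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions. *NeurIPS*, 2022.
- Y. Ding, Y.-X. Yuan. Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082, 2026.
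- F. Ji, X.-T. Yuan. Derandomized online-to-non-convex conversion for stochastic weakly convex optimization. *ICLR*, 2026.
- M. Jordan, G. Kornowski, T. Lin, O. Shamir, M. Zampetakis. Deterministic nonsmooth nonconvex optimization. *COLT*, 2023.
- S. Kong, A. Lewis. The cost of nonconvexity in deterministic nonsmooth optimization. arXiv:2210.00652; cited as 2025 following Ji & Yuan.
- G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026a.
- G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026b.
- G. Kornowski, O. Shamir. On the complexity of finding small subgradients in nonsmooth optimization. arXiv:2209.10346, 2022.
- J. Li, S. Pan. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
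- F. Riesz. Sur un théorème de maximum de MM. Hardy et Littlewood. *J. London Math. Soc.*, 1932.
- L. Tian, A. M.-C. So. No dimension-free deterministic algorithm computes approximate stationarities of Lipschitzians. *Math. Program.*, 2024.
- J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.

## A Analysis of the profile game

### A.1 Two tools

We use the one-sided maximal inequality (Riesz, 1932). For a measurable set $Z\subset\mathbb R$ of finite measure and any $\theta>0$,
$$\big|\{z:\ |Z\cap[z,z']|>\theta(z'-z)\text{ for some }z'>z\}\big|\le|Z|/\theta.\tag{3}$$

The second tool lowers a function just enough to enforce a prescribed lower bound on its slope.

**Lemma 2.** *Let $U$ be bounded and $1$-Lipschitz. Let $p:\mathbb R\to[-1,1]$ be measurable with integrable positive part. Define*
$$\tilde U(z)=(\mathcal E_pU)(z):=\inf_{a\ge z}\Big\{U(a)-\int_z^{a}p\Big\}.$$

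*(a) The function $\tilde U$ is bounded and $\tilde U\le U$. For $z\le z'$,*
$$\int_z^{z'}p\le\tilde U(z')-\tilde U(z)\le z'-z.$$

*(b) If a Lipschitz function $W$ satisfies $W\le U$ on $[z_0,\infty)$ and $W'\ge p$ almost everywhere there, then $W\le\tilde U$ on $[z_0,\infty)$.*

*Proof.* Taking $a=z$ gives $\tilde U\le U$, and clearly $\tilde U\ge\inf U-\int p_+$. Restricting the infimum to $a\ge z'$ gives the left inequality in (a).

For the right inequality, we show that $U(a)-\int_z^ap\ge\tilde U(z')-(z'-z)$ for every $a\ge z$. If $a\ge z'$, this follows from the definition of $\tilde U(z')$ and $p\le1$. If $a\in[z,z']$, then
$$U(a)-\int_z^ap\ge U(z')-(z'-a)-(a-z)\ge\tilde U(z')-(z'-z).$$

For (b), note that $U(a)-\int_z^ap\ge W(a)-\int_z^aW'=W(z)$ whenever $a\ge z\ge z_0$. $\square$

In particular, $\tilde U$ is again $1$-Lipschitz, and it has slope exactly $1$ on every interval where $p=1$.

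### A.2 Proof of Lemma 1

We first play without the restriction on the range and rescale at the end. Put $\Gamma=4m^3$, and let $\ell_k=\Gamma^{m-k}$ for the *levels* $k=0,\dots,m-1$.

**Step 1: Reserving space.** At each level $k$, every round reserves the first $\ell_k$ units of unreserved space to the right of its location, as in hashing with linear probing. Formally, start with $S_k^0=\emptyset$. Let $\bar z_k^t$ be the smallest number for which
$$C_k^t:=[z_t,\bar z_k^t]\setminus S_k^{t-1}$$
has measure $\ell_k$, and set $S_k^t=S_k^{t-1}\cup C_k^t$.

For fixed $k$, the sets $C_k^t$ are disjoint. Moreover,
$$[z_j,z_j+1]\subset[z_j,\bar z_k^j]\subset S_k^t\qquad\text{for all }k\text{ and all }j\le t.\tag{4}$$
Define $p_k^t=1$ on $S_k^t$ and $p_k^t=-k/m$ elsewhere.

**Step 2: The strategy.** Each profile stores a function $U$, initially zero. A profile may become *frozen*, after which its function never changes.

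In round $t$, each unfrozen profile computes $\tilde U=\mathcal E_{p_k^t}U$, where $k$ is the number of rounds it has won so far.

- If $\tilde U(z_j)=U(z_j)$ for every earlier round $j$ that it won, it replaces $U$ by $\tilde U$.
- Otherwise it rejects the update and freezes.

Every profile then announces the value and the derivative at $z_t$ of
$$\bar U(z):=\int_z^{z+1}U.$$
A profile also freezes immediately after its $m$-th win. At the end, each profile supplies its final $\bar U$.

**Step 3: Consistency.** The function $U$ only decreases over time, which gives the inequality in (2). For a win by a frozen profile, the equalities in (2) are immediate.

Now suppose that an unfrozen profile wins round $j$. By (4) and Lemma 2(a), its function has slope $1$ on $[z_j,z_j+1]$, both in round $j$ and after every later accepted update. Accepted updates also preserve $U(z_j)$. Hence $U$ never changes again on this interval. The equalities in (2) follow, and the announced slope is $1$. In particular, only profiles that eventually freeze can be exposed.

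Since $\bar U'(z)=U(z+1)-U(z)$, we have $|\bar U'|\le1$, and $\bar U'$ is $2$-Lipschitz.

To bound the range, let $Z=\bigcup_kS_k^n$ and $W(z)=-|Z\cap[z,\infty)|$. Then $W\le0$ and $W'=\mathb 1_Z\ge p_k^t$ almost everywhere, for all $k$ and $t$. By Lemma 2(b), at all times
$$-2n\Gamma^m\le-|Z|\le U\le0.\tag{5}$$

**Step 4: Few profiles freeze.** At most $n/m$ profiles reach $m$ wins. To count rejections, let $Z_k=\bigcup_{k'>k}S_{k'}^n$, so that $|Z_k|\le2n\ell_k/\Gamma$. Define $q_k=1$ on $Z_k$ and $q_k=-(k+1)/m$ elsewhere. Then $q_k\ge p_{k'}^t$ for all $k'>k$ and all $t$.

Call a pair $(j,k)$ *bad* if
$$\int_{z_j}^{z'}(q_k-p_k^j)>0\qquad\text{for some }z'>z_j.\tag{6}$$

Suppose that an unfrozen profile wins round $j$ at level $k$ and that $(j,k)$ is not bad. Let $U^j$ be its function in that round. By Lemma 2(a), for all $z\ge z_j$,
$$W(z):=U^j(z_j)+\int_{z_j}^zq_k\le U^j(z_j)+\int_{z_j}^zp_k^j\le U^j(z).$$
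All later updates of this profile use levels above $k$. By Lemma 2(b), every later proposed function therefore stays above $W$ on $[z_j,\infty)$. Since $W(z_j)=U^j(z_j)$, round $j$ never causes a rejection. Thus every rejection is caused by a bad pair. Different profiles give different pairs, because each round has only one winner.

It remains to count the bad pairs. Let $(j,k)$ be bad, with $z'$ as in (6). On $[z_j,\bar z_k^j]$ we have $p_k^j=1\ge q_k$. Hence $z'>\bar z_k^j$, and the integral in (6) stays positive when its lower limit is replaced by any $z\in C_k^j$. Pointwise,
$$q_k-p_k^j\le q_k+\frac km\le2\cdot\mathbf 1_{Z_k}-\frac1m.$$
Therefore $|Z_k\cap[z,z']|>(z'-z)/(2m)$ for every $z\in C_k^j$.

By (3), the points $z$ with this property form a set of measure at most $2m|Z_k|\le4mn\ell_k/\Gamma$. The sets $C_k^j$ are disjoint and have measure $\ell_k$, so each level has at most $4mn/\Gamma$ bad pairs. Summing over the $m$ levels gives at most $4m^2n/\Gamma=n/m$ bad pairs. In total, at most $2n/m$ profiles freeze.

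**Step 5: Rescaling.** Put $\Lambda=4n\Gamma^m$. Run the strategy on the locations $\Lambda z_t$, and use $z\mapsto\Lambda^{-1}\bar U(\Lambda z)$ for all announcements and final functions. Slopes are unchanged. By (5) the range lies in $[-\frac12,0]$, and the curvature is $2\Lambda=8n(4m^3)^m$. $\square$

## B Proof of the lower bound

### B.1 A monotone chain

Fix $C^2$ functions $\chi,\phi,h$ on $\mathbb R$ with bounded second derivatives and the following properties:

- $\chi=1$ on $(-\infty,-2]$, $\chi=0$ on $[-1,\infty)$, and $-2\le\chi'\le0$.
- $-10\le\phi\le0$ and $0\le\phi'\le1$, with $\phi'=1$ on $[-6,2]$.
- $h=0$ on $(-\infty,1]$ and $0\le h'\le1$, with $h'=1$ on $[2,\infty)$.

For $\xi\in\mathbb R^B$, with the convention $\xi_0=-2$, put
$$\Phi(\xi)=\sum_{b=1}^B\big[\chi(\xi_{b-1})\phi(\xi_b)+h(\xi_b)\big].$$

**Lemma 3.** *There is a universal constant $L$ such that the following hold.*

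*(a) $\Phi\ge-10B$ everywhere, and $\Phi(\xi)\le0$ if all $\xi_b\le1$.*

*(b) $0\le\partial_b\Phi\le22$ for every $b$, and $\nabla\Phi$ is $L$-Lipschitz.*

*(c) If $\xi_{b-1}\le-2$ and $\xi_b\ge-6$, then $\partial_b\Phi(\xi)\ge1$.*

*(d) If $\xi_b,\dots,\xi_B\in(-1,1)$, then $\Phi(\xi)=\Phi(\xi_1,\dots,\xi_b,0,\dots,0)$.*

*Proof.* Parts (a) and (d) follow directly from the definitions. We have
$$\partial_b\Phi=\chi(\xi_{b-1})\phi'(\xi_b)+h'(\xi_b)+\chi'(\xi_b)\phi(\xi_{b+1}),$$
where the last term is absent for $b=B$. The three terms are nonnegative and at most $1$, $1$ and $20$, respectively. Under the hypothesis of (c), the first two sum to at least $1$. Finally, the Hessian is tridiagonal with uniformly bounded entries, so its norm is bounded independently of $B$. $\square$

### B.2 The hard family

Set
$$r=6(5L+44)\delta,\qquad V=6r\epsilon,\qquad B=\Big\lfloor\frac{\Delta}{32V}\Big\rfloor,\qquad M=\Big\lfloor\Big(\frac G{300\epsilon}\Big)^2\Big\rfloor.$$
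For small $c_0$, Assumption 2 gives
$$B,M\ge1,\qquad BM=\Theta(N_0),\qquad4BM\le N_0,\qquad600\epsilon\sqrt B\le G.\tag{7}$$

Let $N=Bn$ for a positive integer $n$. A member of the family is specified by:

- orthonormal vectors $u_i$ for $i\in[N]$ and $e_b,e_b'$ for $b\in[B]$;
- functions $\psi_{b,i}:\mathbb R\to[-\frac12,0]$ with $|\psi_{b,i}'|\le1$ and $H$-Lipschitz derivatives;
- sets $E_b\subset[N]$ with $|E_b|\le2M$.

We use the coordinates
$$x_i=\frac G{2V}\langle u_i,w\rangle,\qquad y_b=\frac{\langle e_b,w\rangle}r,\qquad\tau_b=\frac{\langle e_b',w\rangle}r.$$
With $\zeta(\tau)=\tau-\frac12\sin2\tau$, define
$$\xi_{b,i}=\begin{cases}\tau_b+\psi_{b,i}(y_b-\tau_b),&i\notin E_b,\\ \zeta(\tau_b)+\psi_{b,i}(y_b),&i\in E_b.\end{cases}\tag{8}$$
In both cases $|\xi_{b,i}-\tau_b|\le1$. The hard function is
$$R(w)=V\max_{0\le i\le N}F_i(w),$$
where
$$F_0=\Phi(\tau_1,\dots,\tau_B)-22B,\qquad F_i=x_i+\Phi(\xi_{1,i},\dots,\xi_{B,i})\quad(i\in[N]).$$
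Since $R$ is a finite maximum of $C^1$ functions, $\partial R(w)$ is the convex hull of the gradients $V\nabla F_i(w)$ of the active pieces.

**Lemma 4.** *Every member of the family is $G$-Lipschitz and $(1+H)\epsilon/\delta$-weakly convex, and satisfies $R(0)-\inf R\le\Delta$. If $\tau_B(\hat w)\ge0$, then $\operatorname{dist}(0,\partial_\delta R(\hat w))\ge3\epsilon$.*

*Proof.* **Gap.** Lemma 3(a) gives $R(0)\le0$ and $R\ge VF_0\ge-32BV\ge-\Delta$.

**Lipschitz constant.** As a function of $(y_b,\tau_b)$, each $\xi_{b,i}$ has a gradient of norm at most $\sqrt5$. Different stages use disjoint coordinates. By Lemma 3(b) and (7), every piece satisfies
$$\|V\nabla F_i\|\le\frac G2+\frac Vr\,22\sqrt{5B}\le\frac G2+300\epsilon\sqrt B\le G.$$

**Weak convexity.** The gradient of $\xi_{b,i}$ in $(y_b,\tau_b)$ is $(2H+2)$-Lipschitz. By the chain rule and the disjointness of the stages, the gradient of $F_i$ in $(y,\tau)$ is Lipschitz with constant
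$$5L+22(2H+2)\le(5L+44)(1+H).$$
The same bound holds for $F_0$, and each piece is linear in $x$. Multiplying by $V/r^2$ shows that every $VF_i$ is $(1+H)\epsilon/\delta$-smooth in $w$. Their maximum is therefore weakly convex with this modulus.

**Non-stationarity.** Let $b$ be the first index with $\tau_b(\hat w)\ge-4$. Within distance $\delta\le r$ of $\hat w$, each coordinate $\tau_{b'}$ changes by at most $1$. So throughout this ball, for every piece, argument $b-1$ of $\Phi$ is at most $-2$ and argument $b$ is at least $-6$. By Lemma 3, $1\le\partial_b\Phi\le22$ for every piece throughout the ball.

Consider the direction
$$a=r(e_b+e_b')+\frac{46V}G\sum_{i\in E_b}u_i.$$
Along $a$, the coordinates $y_b$ and $\tau_b$ increase at rate $1$, and $x_i$ increases at rate $23$ for $i\in E_b$. All other coordinates stay fixed. There are two cases.

- For $F_0$ and for $F_i$ with $i\notin E_b$, argument $b$ of $\Phi$ increases at rate exactly $1$. The piece increases at rate at least $1$.
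- For $i\in E_b$, that argument changes at rate $\zeta'+\psi_{b,i}'\ge-1$. The piece increases at rate at least $23-22=1$.

Hence $\langle g,a\rangle\ge V$ for all $g\in\partial_\delta R(\hat w)$. Also,
$$\|a\|^2\le2r^2+2M(276r\epsilon/G)^2\le4r^2.$$
It follows that $\|g\|\ge V/(2r)=3\epsilon$. $\square$

### B.3 Simulating the oracle

**Lemma 5.** *Suppose that the responder has an $n$-round strategy with curvature $H$ that exposes at most $2M$ profiles. Let $d\ge4Bn$. For every deterministic algorithm making at most $Bn$ queries, some member of the family, with a suitable subgradient selection, satisfies $\Pr[\tau_B(\hat w)\ge0]\ge\frac12$.*

*Proof.* We may assume that the algorithm makes exactly $N=Bn$ queries, all distinct. Divide them into $B$ consecutive stages of $n$ queries. In each stage we start a new game with profiles $i\in[N]$.

Fix orthonormal vectors $e_1,\dots,e_B$ in advance. Every other direction is chosen during the simulation, as a unit vector orthogonal to all queries made so far and to all directions already chosen. This is possible because $d\ge4N\ge2N+2B$. Until a direction is chosen, we treat its coordinate as zero. By orthogonality, this agrees with the eventual choice.

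**Answers.** At the start of stage $b$, the functions $\xi_{b',i}$ with $b'<b$ are fully determined. Given a query $w$, submit the location $y_b(w)$ to the game and obtain announcements $(v_i,\sigma_i)$. Compute
$$o_i=x_i(w)+\Phi\big(\xi_{1,i}(w),\dots,\xi_{b-1,i}(w),v_i,0,\dots,0\big),\qquad i\in[N].$$
Name a maximizer $i^*$ as the winner, and choose $u_{i^*}$ if it has not been chosen yet. Return the value and gradient at $w'=w$ of
$$V\Big[x_{i^*}(w')+\Phi\Big(\xi_{1,i^*}(w'),\dots,\xi_{b-1,i^*}(w'),\ v_{i^*}+\sigma_{i^*}\big(y_b(w')-y_b(w)\big),\ 0,\dots,0\Big)\Big].\tag{9}$$

When the stage ends, let $\psi_{b,i}$ be the responder's final functions, let $E_b$ be the set of exposed profiles, and choose $e_b'$. After the last stage, choose the remaining $u_i$. This defines a member $R$ of the family.

**The values are correct.** Let $w$ be a query in stage $b$. For $b'\ge b$ we have $\tau_{b'}(w)=0$. Both cases of (8) then give
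$$\xi_{b',i}(w)=\psi_{b',i}(y_{b'}(w))\in[-\tfrac12,0].$$
By Lemma 3(d), in a neighborhood of $w$,
$$F_i=x_i+\Phi(\xi_{1,i},\dots,\xi_{b,i},0,\dots,0),\qquad i\in[N].\tag{10}$$
Since $\Phi$ is nondecreasing in each argument, (2) yields $F_i(w)\le o_i\le o_{i^*}=F_{i^*}(w)$.

It remains to compare with $F_0$. Fewer than $N$ queries precede $w$, so some $i\in[N]$ has never won before and has $x_i(w)=0$. For this $i$, Lemma 3(b) and $|\xi_{b',i}-\tau_{b'}|\le1$ give $F_i(w)\ge F_0(w)$. Thus $F_{i^*}$ is active, and $R(w)=Vo_{i^*}$ as reported.

**The gradients are correct.** At $w$, both cases of (8) give $\partial\xi_{b,i^*}/\partial y_b=\sigma_{i^*}$. The derivative in $\tau_b$ vanishes in both cases:

- If $i^*\in E_b$, it equals $\zeta'(0)=0$.
- If $i^*\notin E_b$, it equals $1-\sigma_{i^*}=0$, because the profile is not exposed.

By (10), the gradient of (9) is $V\nabla F_{i^*}(w)\in\partial R(w)$. The queries are distinct, so these answers extend to a selection of $\partial R$.

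**The output.** Replacing $e_B'$ by $-e_B'$ gives a second member of the family with the same transcript. The output has the same distribution for both members, while the sign of $\tau_B(\hat w)$ is reversed. For one of the two, $\tau_B(\hat w)\ge0$ has probability at least $\frac12$. $\square$

### B.4 Proof of Theorem 1

Put $m=m(\kappa)$ and $n=mM$.

If $m=1$, the responder announces zero for every value and slope and supplies $\psi_i\equiv0$. This strategy has $H=0$ and exposes at most $n=M$ profiles. The modulus in Lemma 4 is $\epsilon/\delta\le\rho$.

If $m\ge2$, use Lemma 1, which exposes at most $2n/m=2M$ profiles. The modulus in Lemma 4 is
$$\frac\epsilon\delta(1+H)\le\frac{\epsilon}\delta\,9mM(4m^3)^m\le\frac{G^2}{\delta\epsilon}(2m)^{4m}\le\frac{G^2}{\delta\epsilon}\,\kappa=\rho.$$

In both cases the family satisfies Assumption 1. By (7), we have $d\ge mN_0\ge4Bn$ and $Bn\ge c\,mN_0$ for a universal $c>0$. Lemmas 4 and 5 give the claimed probability bound. The expected distance is then at least $3\epsilon/2>\epsilon$, so $Q>c\,mN_0$. $\square$

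## C Proof of Theorem 2

Consider one step, and let $a$ and $a'$ be the near and far endpoints of the segment left after bisection. Then $a'-a=2^{-J}s_t$ and
$$R(a')-R(a)\ge2^{-J}\big(R(w+s_t)-R(w)\big).$$
Applying (1) at $a'$ gives
$$R(w+s_t)-R(w)\le\langle g_t,s_t\rangle+2^{-J-1}\rho D^2\le\langle g_t,s_t\rangle+\frac{\epsilon D}{32},\tag{11}$$
because $\rho D\le\kappa\epsilon/16$ and $2^J\ge\kappa$.

For any $u$ with $\|u\|\le D$, nonexpansiveness of the projection gives
$$2\eta\langle g_t,s_t-u\rangle\le\|s_t-u\|^2-\|s_{t+1}-u\|^2+\eta^2G^2.$$
Summing over the epoch yields $\sum_t\langle g_t,s_t-u\rangle\le DG\sqrt T$.

Let $\bar g=T^{-1}\sum_tg_t$, and suppose that $\|\bar g\|>\epsilon$. Take $u=-D\bar g/\|\bar g\|$ and sum (11). Since $DT=\delta$ and $G/\sqrt T\le\epsilon/4$, the epoch changes $R$ by at most
$$\delta\Big(-\|\bar g\|+\frac\epsilon4+\frac\epsilon{32}\Big)\le-\frac{\delta\epsilon}2.$$
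The algorithm therefore stops within $1+2\Delta/(\delta\epsilon)$ epochs.

All queries of the last epoch lie within distance $DT=\delta$ of $w^\circ$. Hence $\bar g\in\partial_\delta R(w^\circ)$, and the output is $(\delta,\epsilon)$-stationary. Each epoch uses at most $1+T(J+1)$ queries, for a total of $\mathcal O(N_0\log(2+\kappa))$. $\square$
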